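# Adaptive Subspace Methods for Strong Separation in Normed Spaces: A Stopping Criterion That Is Worst-Case Optimal up to Logarithms

Claude

*Autonomous unpublished manuscript*

We study the strong separation of two sets $F$ and $G$ by semi-infinite programs posed on nested finite-dimensional subspaces of the dual space. Each new direction may depend on the dual solutions of the preceding programs, and $G-F$ is assumed to lie in a known compact, convex, symmetric set $K$. With $n$ directions fixed in advance, the best detection threshold for the margin is the Gelfand width $g_n$ of $K$. We present a method, called Algorithm (S), that uses $3n$ directions and detects, in any real normed space, every margin larger than
$$C(\log 2n)^3\,n^{-3/2}\max_{n\le m\le n^{3/2}}m\,g_m.$$
For each prescribed bound on the widths we construct a space in which no deterministic method does better, up to logarithmic factors and a constant factor in $n$. In particular, the worst $N$-dimensional unit ball requires $N^{2/3}$ directions at a small fixed margin, up to logarithmic factors. For functions of uniformly bounded variation in $L_p([0,1])$, $1\le p\le2$, the optimal deterministic threshold has the exact order $n^{-3/2}$.

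Keywords: Strong separation, semi-infinite programming, stopping criterion, Gelfand widths

Mathematics Subject Classification: 90C48, 90C60, 46B07, 41A46

## 1. Introduction

Finding a hyperplane between two sets is a basic task in convex programming and in pattern classification. In a function space it has to be carried out through finite-dimensional problems, and one needs to know how large these must become before a failure is conclusive.

Let $F$ and $G$ be nonempty bounded subsets of a real normed space $X$. We write $\mathbb B_X$ for the closed unit ball and $\sigma_S(u):=\sup_{x\in S}u(x)$. The two sets can be strongly separated if and only if the problem

$$(P)\qquad \text{Inf }\ \sigma_F(u)+\sigma_{-G}(u)\qquad\text{s.t. }\ u\in\mathbb B_{X^*}$$

has a negative optimal value $v(P)$. The *margin* $-v(P)$ is the distance from the origin to $\Delta:=\overline{\operatorname{conv}}(G-F)$.

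López, Wu, Ling and Qi [8] restrict $u$ to a finite-dimensional subspace $E\subset X^*$, which gives a semi-infinite program $(P_E)$. For a sequence of subspaces that is fixed in advance and approximates every functional, they prove that the optimal values converge to $v(P)$. Their stopping criterion requires
$$E^\perp:=\{x\in X:\ u(x)=0\text{ for all }u\in E\}$$
to meet $\operatorname{span}(F\cup G)$ only at the origin. It therefore needs at least as many variables as the dimension of this span. The earlier cutting plane algorithm of [3] does learn from its previous iterations, but it tests one functional at a time. In this paper we determine how much can always be gained by combining the two approaches.

A *class* is a nonempty compact convex set $K\subset X$ with $K=-K$. An *instance* of $K$ is a pair $(F,G)$ with $G-F\subset K$. For an instance, the image of $\Delta$ in $E^*$ is compact and convex, so exactly one of the following cases occurs:

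- $v(P_E)<0$, and some element of $E$ separates $F$ and $G$ strongly.
- $v(P_E)=0$, and there is a point $x\in\Delta\cap E^\perp$, which we call a *certificate*.

When $F$ and $G$ are compact, a certificate is supplied by the multipliers of the semi-infinite program.

**Definition 1.1.** A *subspace method* of length $n$ chooses $u_1,\dots,u_n\in X^*$ one after another. At step $t$ it solves $(P_{E_t})$, where $E_t:=\operatorname{span}\{u_1,\dots,u_t\}$. If the value is negative, it stops. Otherwise it receives a certificate $x_t$, over whose choice it has no control. The functional $u_{t+1}$ is a deterministic function of $x_1,\dots,x_t$ and of the data of the subproblem, that is, of the images of $F$ and $G$ under $(u_1,\dots,u_t)$.

The method has *threshold* $\delta$ on $K$ if, for all instances and all choices of certificates,
$$v(P_{E_1})=\dots=v(P_{E_n})=0\ \Longrightarrow\ v(P)\ge-\delta. \tag{1}$$
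We denote by $a_n(K)$ the infimum of the thresholds of all methods of length $n$.

If the certificates are ignored, the corresponding infimum is the *Gelfand width*
$$g_n(K):=\inf_{\dim E\le n}\ \sup\{\|x\|:\ x\in K\cap E^\perp\}.$$
Indeed, $v(P_E)=0$ implies that $\Delta$ meets $K\cap E^\perp$. Conversely, if a method without certificates produces $E$ from zero data, it fails on every instance $(\{0\},\{x\})$ with $x\in K\cap E^\perp$.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. For a nonincreasing sequence $b=(b_m)$ of nonnegative numbers, put
$$\Phi_n(b):=n^{-3/2}\max_{n\le m\le n^{3/2}}m\,b_m.$$

**Theorem 1.2.**

(i) *Let $K$ be a class in any real normed space, with $g_m(K)\le b_m$ for all $m$. Then*
$$a_{3n}(K)\le C(\log2n)^3\,\Phi_n(b),\qquad n=1,2,\dots$$

(ii) *For every nonincreasing sequence $b$ tending to zero, there are a Banach space and a class $K$ in it such that $g_m(K)\le b_m$ for all $m$ and*
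$$a_n(K)\ge c(\log2n)^{-5/2}\,\Phi_{2048n}(b),\qquad n=1,2,\dots$$

Evaluating $\Phi_n$ for $b_m=m^{-\alpha}$ gives the following result.

**Corollary 1.3.** *Let $\alpha>0$. If $g_m(K)=O(m^{-\alpha})$, then $a_n(K)=O(n^{-\beta}\log^3n)$, where*
$$\beta=\min\Big\{\frac{3\alpha}2,\ \alpha+\frac12\Big\}.$$
*No larger exponent is valid for all normed spaces and all such classes.*

Thus every polynomial rate achieved by fixed subspaces can be improved by a power of $n$, with no smoothness or convexity assumption on the norm. The finite-dimensional case has smaller logarithmic factors.

**Theorem 1.4.**

(i) *Every $N$-dimensional normed space $X$ satisfies $a_{3n}(\mathbb B_X)\le C\,N\log(2N)\,n^{-3/2}$.*

(ii) *Whenever $N\ge6n$, there is an $N$-dimensional normed space $X$ with*
$$a_n(\mathbb B_X)\ge c\min\Big\{1,\ \frac{N}{n^{3/2}\sqrt{\log2n}}\Big\}.$$

For $N^{-1/2}\le\delta\le c$, the worst-case number of steps needed to reach the threshold $\delta$ is therefore $(N/\delta)^{2/3}$, up to logarithmic factors. Fixed subspaces need $N$ steps in every such space, and cutting plane methods need $N$ steps in $\ell_1^N$ (Remark 3.3). We count subproblems and their variables, not arithmetic operations.

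The proofs build on several earlier ideas. The first phase of our algorithm uses the small sections of convex bodies found by Kashin [5] and by Pajor and Tomczak-Jaegermann [15]. The second is a version of the center of gravity method [6], applied to the measure that defines the Wills functional. This functional was connected with sequential prediction in [12]. It was recently shown in [1, 7, 10] that a small feasible set, such as the $\ell_1$ ball, permits a rate close to $1/n$ for Euclidean Lipschitz data, and our second phase is an estimate of that kind. Those papers concern first-order oracles, for which the lower bound of order $N$ on the cube [13] remains in force.

Our extremal spaces are inspired by Szarek and Tomczak-Jaegermann [18], who constructed $d$-dimensional spaces in which every subspace of dimension at least $d/2$ contains $\ell_1^k$ with $k$ of order $\sqrt d$. We need a version in which the subspace changes after each vector is revealed. To our knowledge, the quantities $a_n(K)$ have not been estimated before.

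Section 2 presents Algorithm (S), the upper bounds and an application to convex minimization. Section 3 proves the lower bounds. Section 4 treats Hilbert spaces and $L_p([0,1])$. For functions of bounded variation it replaces the rate $n^{-1/2}$, which follows from [8, Lemma 3.10], by the optimal rate $n^{-3/2}$.

## 2. Strong separation by adaptive subspaces

Let $|\cdot|$ be the Euclidean norm and $\xi$ a standard Gaussian vector in $\mathbb R^N$. For a nonempty compact set $D\subset\mathbb R^N$, put $\omega(D):=\mathbb E\sup_{y\in D}\langle\xi,y\rangle$, and let $D^\circ$ be its polar. We use five known results.

**(F1)** (Lewis, Figiel–Tomczak-Jaegermann and Pisier; see [16, Chapters 2 and 3].) For every $N$-dimensional normed space $Y$ there is an isomorphism $A:\mathbb R^N\to Y$ such that $B:=A^{-1}\mathbb B_Y$ satisfies $\omega(B)\,\omega(B^\circ)\le CN\log2N$.

**(F2)** ([15].) There is an absolute constant $C_0$ with the following property. If $Q\subset\mathbb R^N$ is compact, convex and symmetric, and $n\ge1$, then some subspace $H$ with $\dim H\le n$ satisfies $|z|\le C_0\,\omega(Q)/\sqrt n$ for all $z\in Q\cap H^\perp$.

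**(F3)** (Hadwiger's formula [4] and McMullen's inequality [11].) If $D\subset\mathbb R^N$ is nonempty, compact and convex, and $\tau>0$, then the measure
$$d\mu(y):=(2\pi\tau^2)^{-N/2}\exp\big(-\operatorname{dist}(y,D)^2/2\tau^2\big)\,dy \tag{2}$$
has total mass at most $\exp(\omega(D)/\tau)$.

**(F4)** (Grünbaum's inequality; see [9, Lemma 5.12].) For a nonzero finite measure with a log-concave density, each side of a hyperplane through the centroid carries at most the fraction $1-1/e$ of the mass.

**(F5)** ([17].) For $z_1,\dots,z_n\in\mathbb R^N$ and $r_1,\dots,r_n\ge0$,
$$\mathbb P\big(|\langle\xi,z_k\rangle|\le r_k\text{ for all }k\big)\ge\prod_k\mathbb P\big(|\langle\xi,z_k\rangle|\le r_k\big).$$

For a linear map $A:\mathbb R^N\to X^*$, define $A^*:X\to\mathbb R^N$ by $\langle y,A^*x\rangle=(Ay)(x)$.

**(S) Algorithm for solving $(P)$ on a class $K$.**

The data are an integer $n$, a subspace $L\subset X^*$ with $\dim L\le n$, a linear map $A:\mathbb R^N\to X^*$, a nonempty compact convex set $D\subset\mathbb R^N$, and a number $S>0$ such that
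$$\omega(D)\le S\qquad\text{and}\qquad\omega(A^*K)\le S. \tag{3}$$

**Step 1.** *Take $H$ from* (F2) *with $Q=A^*K$, and choose $u_1,\dots,u_{2n}$ spanning $L+AH$. If one of the first $2n$ subproblems has a negative value,* **stop**. *Otherwise let $\mu$ be the measure* (2) *with $\tau:=3S/n$, and set $\Gamma_0:=\mathbb R^N$ and $k:=1$.*

**Step 2.** *Let $y_k$ be the centroid of $\mu$ restricted to $\Gamma_{k-1}$, with $y_k:=0$ if $\mu(\Gamma_{k-1})=0$. Put $u_{2n+k}:=Ay_k$ and solve $(P_{E_{2n+k}})$.*

**Step 3.** *If the value is negative,* **stop**. *Otherwise take the certificate $x_{2n+k}$ and set*
$$z_k:=A^*x_{2n+k},\qquad\Gamma_k:=\{y\in\Gamma_{k-1}:\ \langle y,z_k\rangle\ge0\}.$$
*If $k<n$, increase $k$ by one and return to* **Step 2**.

**Proposition 2.1.** *Suppose that for every $w\in\mathbb B_{X^*}$ there are $\ell\in L$ and $y\in D$ with*
$$\sigma_K(w-\ell-Ay)\le\varepsilon. \tag{4}$$
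*If Algorithm* (S) *is given arbitrary points $x_t\in K\cap E_t^\perp$, $t=1,\dots,3n$, as certificates, then some convex combination of these points has norm at most*
$$\delta:=\varepsilon+6C_0S^2n^{-3/2}.$$
*In particular, the algorithm has threshold $\delta$ on $K$.*

**Proof.** Put $R:=C_0S/\sqrt n$, so that $\delta=\varepsilon+2\tau R$. The point $x_{2n+k}$ is annihilated by $L$, by $AH$ and by $Ay_k$. Hence $z_k\in A^*K\cap H^\perp$, and
$$|z_k|\le R,\qquad\langle y_k,z_k\rangle=0. \tag{5}$$

Assume that the conclusion fails. Then some $w\in\mathbb B_{X^*}$ satisfies $w(x_t)>\delta$ for all $t$. With $\ell$ and $y$ as in (4),
$$\langle y,z_k\rangle=w(x_{2n+k})-(w-\ell-Ay)(x_{2n+k})>2\tau R. \tag{6}$$
In particular, $z_k\ne0$.

Since $y\in D$, the measure $\mu$ dominates the distribution of $y+\tau\xi$. By (5) and (6), this random vector belongs to $\Gamma_n$ whenever $|\langle\xi,z_k\rangle|\le2|z_k|$ for all $k$. Therefore (F5) gives
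$$\mu(\Gamma_n)\ge(0.95)^n. \tag{7}$$

All the sets $\Gamma_k$ thus have positive measure. The restriction of $\mu$ to $\Gamma_{k-1}$ is log-concave, and by (5) the hyperplane $z_k^\perp$ passes through its centroid. From (F4) and (F3) we obtain
$$\mu(\Gamma_n)\le(1-1/e)^ne^{S/\tau}=\big((1-1/e)\,e^{1/3}\big)^n<(0.89)^n,$$
which contradicts (7).

The last assertion follows because true certificates, and their convex combinations, lie in $\Delta$. □

**Proof of Theorem 1.4(i).** Apply (F1) to $Y=X^*$ and put $D:=A^{-1}\mathbb B_{X^*}$. Then $A^*\mathbb B_X=D^\circ$. Multiplying $A$ by a scalar, we may assume that $\omega(D)=\omega(D^\circ)$, so (3) holds with $S^2=CN\log2N$. Condition (4) holds with $L=\{0\}$ and $\varepsilon=0$, and Proposition 2.1 applies. □

For a general class we need the standard dual description of Gelfand widths. Note that $\sigma_K$ is a seminorm on $X^*$.

**Lemma 2.2.** *Let $E\subset X^*$ be finite-dimensional, and suppose that $\|x\|\le\varepsilon$ on $K\cap E^\perp$. Then for every $w\in\mathbb B_{X^*}$ there is $\ell\in E$ with $\sigma_K(w-\ell)\le\varepsilon$.*

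**Proof.** Give $V:=\operatorname{span}K$ the norm whose unit ball is $K$. The restriction of $w$ to $V\cap E^\perp$ has norm at most $\varepsilon$, and it extends to a functional $\tilde w$ on $V$ with the same bound. Since $w-\tilde w$ vanishes on $V\cap E^\perp$, it agrees on $V$ with some $\ell\in E$. □

**Proof of Theorem 1.2(i).** Let $J$ be the largest integer with $2^J\le\sqrt n$, and fix $\eta>0$. For $0\le j\le J$ put $m_j:=2^jn$ and $\varepsilon_j:=b_{m_j}+\eta$. Choose $L_j\subset X^*$ such that $\dim L_j\le m_j$ and $\|x\|\le\varepsilon_j$ on $K\cap L_j^\perp$.

For $j<J$, let $Y_j$ be a complement in $L_j+L_{j+1}$ of the kernel of $\sigma_K$. Then $\sigma_K$ is a norm on $Y_j$, and $N_j:=\dim Y_j\le3m_j$. Take $A_j:\mathbb R^{N_j}\to Y_j$ from (F1), and define
$$D_j:=\{y\in\mathbb R^{N_j}:\ \sigma_K(A_jy)\le2\varepsilon_j\}.$$
The set $A_j^*K$ is the polar of $\{y:\sigma_K(A_jy)\le1\}$. Hence
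$$\omega(D_j)\,\omega(A_j^*K)\le C\varepsilon_jm_j\log2n.$$
Multiplying $A_j$ by a scalar, we can make the two factors equal.

Now put
$$L:=L_0,\qquad D:=\prod_{j<J}D_j,\qquad A\big((y^j)_j\big):=\sum_{j<J}A_jy^j.$$
Indices with $N_j=0$ are omitted. If none remains, take $N=1$, $A=0$ and $D=\{0\}$. Since $\omega$ is additive on products and $A^*K\subset\prod_jA_j^*K$, condition (3) holds with
$$S^2=C(J+1)^2\log(2n)\max_{j\le J}\varepsilon_jm_j.$$

To verify (4), let $w\in\mathbb B_{X^*}$. Lemma 2.2 gives $\ell_j\in L_j$ with $\sigma_K(w-\ell_j)\le\varepsilon_j$. Then $\sigma_K(\ell_{j+1}-\ell_j)\le2\varepsilon_j$, so $\ell_{j+1}-\ell_j$ agrees on $K$ with $A_jy^j$ for some $y^j\in D_j$. Summing over $j$, we find $y\in D$ such that $\ell_J=\ell_0+Ay$ on $K$. Thus (4) holds with $\varepsilon=\varepsilon_J$.

Finally, $n\le m_j\le n^{3/2}$ for all $j$, while $m_J\ge n^{3/2}/2$ and $J+1\le C\log2n$. Proposition 2.1 therefore yields
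$$a_{3n}(K)\le C(\log2n)^3\,n^{-3/2}\max_{j\le J}\varepsilon_jm_j.$$
Letting $\eta\to0$ completes the proof. □

The same algorithm applies to convex minimization.

**Corollary 2.3.** *Let $\dim X=N$, and let $f:X^*\to\mathbb R$ be convex and $1$-Lipschitz. One can construct $E_1\subset\dots\subset E_{3n}$, with $\dim E_t\le t$, such that*
$$\min_{\mathbb B_{X^*}\cap E_{3n}}f\ \le\ \min_{\mathbb B_{X^*}}f+C\,N\log(2N)\,n^{-3/2}.$$
*Step $t$ uses only a minimizer $v_t$ of $f$ on $\mathbb B_{X^*}\cap E_t$ and the subdifferential $\partial f(v_t)$.*

**Proof.** The function $h(u):=f(u)+\max\{0,\|u\|_*-1\}$ is convex and $2$-Lipschitz, and $h(u/\|u\|_*)\le h(u)$ when $\|u\|_*\ge1$. Hence $v_t$ minimizes $h$ on the whole of $E_t$, and there is $s_t\in\partial h(v_t)\cap E_t^\perp$.

Give $x_t:=s_t/2\in\mathbb B_X$ to the algorithm used for Theorem 1.4(i). For every $w\in\mathbb B_{X^*}$,
$$f(w)=h(w)\ge h(v_t)+(w-v_t)(s_t)\ge f(v_{3n})+2w(x_t).$$
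Now average these inequalities with the weights provided by Proposition 2.1. □

**Remark 2.4.** The objects $L$, $A$, $D$ and $H$ depend only on $K$, the norm and $n$, so they can be prepared once for the whole class. We prove their existence, but make no claim about the cost of computing them or the centroids. Section 4 gives a much simpler update for Hilbert spaces.

## 3. Strong separation in the worst normed spaces

All our lower bounds use the following observation. It shows that access to the complete data of the subproblems does not help against the examples below.

**Lemma 3.1.** *Suppose that there is a rule which, on receiving $u_1,\dots,u_n$ one at a time, answers each $u_t$ with a point $x_t\in K\cap E_t^\perp$. Suppose also that every convex combination of its answers always has norm at least $\delta$. Then $a_n(K)\ge\delta$.*

**Proof.** Run a given method against the rule. At step $t$, supply the certificate $x_t$ and the subproblem data of the pair $(\{0\},\{x_1,\dots,x_t\})$. At the end put $F:=\{0\}$ and $G:=\{x_1,\dots,x_n\}$.

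The map $(u_1,\dots,u_t)$ sends every $x_k$ with $k\ge t$ to zero. Hence the data supplied at step $t$ are exactly those of $(F,G)$, and $x_t$ is a valid certificate. All $n$ subproblems have value zero, whereas $v(P)\le-\delta$. □

Next we construct vectors that remain almost orthogonal, in a suitable sense, under every projection of large rank.

**Lemma 3.2.** *Let $d\ge2$ and $\lambda:=5\sqrt{(\log d)/d}$. There are unit vectors $z_1,\dots,z_M\in\mathbb R^d$ such that, for every orthogonal projection $\Pi$ of rank at least $d/2$, some index $i$ satisfies*
$$|\Pi z_i|^2\ge\tfrac18\qquad\text{and}\qquad|\langle\Pi z_i,z_j\rangle|\le\lambda\quad\text{for all }j\ne i. \tag{8}$$

**Proof.** If $d\le16$, then $\lambda>1$ and an orthonormal basis will do. Assume that $d\ge17$. Put $M:=d^3$, and let the $z_i$ be independent and uniform in $\{\pm d^{-1/2}\}^d$.

The matrix $\Sigma:=(d/M)\sum_iz_iz_i^T$ has unit diagonal, and its other entries have mean zero and variance $1/M$. Hence $\mathbb E\|\Sigma-I\|_{HS}^2\le1/d$, and $\|\Sigma-I\|\le1/2$ with probability at least $1-4/d$. On this event every $\Pi$ as in the statement satisfies
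$$\frac1M\sum_i|\Pi z_i|^2=\frac{\operatorname{tr}(\Pi\Sigma)}d\ge\frac14.$$
Consequently, at least $M/8$ indices satisfy the first inequality in (8).

Let $\mathcal N$ be a $(1/d)$-net, in the operator norm, of the set of all orthogonal projections. By the volume estimate we may assume that $|\mathcal N|\le(3d)^{d^2}$. For $\Pi'\in\mathcal N$, define a graph on $\{1,\dots,M\}$ by joining $i\ne j$ when
$$|\langle\Pi'z_i,z_j\rangle|>4\sqrt{(\log d)/d}.$$
Given $z_i$, this event has probability at most $2d^{-8}$, by Hoeffding's inequality.

Fix a forest with $d^2$ edges, root its trees, and expose the vectors so that each parent precedes its children. This shows that the forest is contained in the graph with probability at most $(2d^{-8})^{d^2}$. There are at most $M^{2d^2}$ such forests. The probability that one of our graphs contains one of them is therefore at most
$$(3d\cdot d^6\cdot2d^{-8})^{d^2}=(6/d)^{d^2}.$$

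Since $4/d+(6/d)^{d^2}<1$, we can fix the vectors so that $\|\Sigma-I\|\le1/2$ and no graph contains a forest with $d^2$ edges. A graph with $\nu$ nonisolated vertices contains a forest with at least $\nu/2$ edges. Hence each graph has fewer than $2d^2<M/8$ nonisolated vertices.

Given $\Pi$, choose $\Pi'\in\mathcal N$ within distance $1/d$. Some index $i$ with $|\Pi z_i|^2\ge1/8$ is isolated in the graph of $\Pi'$. For $j\ne i$ we then have
$$|\langle\Pi z_i,z_j\rangle|\le4\sqrt{(\log d)/d}+1/d\le\lambda.\qquad\square$$

**Proof of Theorem 1.4(ii).** Put
$$d:=6n,\qquad r:=\lfloor N/d\rfloor,\qquad s:=\lceil n/r\rceil\le n.$$
Take $\lambda$ and $z_1,\dots,z_M$ from Lemma 3.2, and let $\delta:=\min\{1,1/(s\lambda)\}$. Let $X_0$ be $\mathbb R^d$ with the norm
$$\|x\|_0:=\max\Big\{|x|,\ \ \delta\max_{|I|\le s}\sum_{i\in I}|\langle z_i,x\rangle|\Big\}.$$
Let $X$ be the $\ell_1$-sum of $r$ copies of $X_0$ and of $N-rd$ copies of $\mathbb R$.

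We describe a rule for Lemma 3.1. Divide the $n$ steps into at most $r$ consecutive rounds of at most $s$ steps each. All answers in a round lie in one copy of $X_0$, and different rounds use different copies. Fix a round and number its steps $k=1,2,\dots$

At step $k$, let $\Pi_k$ be the orthogonal projection onto the space of vectors in this copy that

- are annihilated by all the functionals received so far, and
- are orthogonal to the vectors $y_l$ and $z_{i_l}$, $l<k$, chosen earlier in the round.

These are at most $3n=d/2$ linear conditions. Choose $i_k$ as in (8) and put $y_k:=\Pi_kz_{i_k}$.

The vectors $y_k$ are mutually orthogonal. The indices $i_k$ are distinct, because $\langle y_k,z_{i_k}\rangle=|y_k|^2>0$ while $\langle y_k,z_{i_l}\rangle=0$ for $l<k$. Moreover, (8) gives
$$\|y_k\|_0\le\max\{1,\delta(1+s\lambda)\}\le2.$$

Define $h_k\in\mathbb R^s$ by $h_k(l):=\langle y_l,z_{i_k}\rangle$ for $l<k$, and $h_k(l):=0$ otherwise. Then $|h_k|^2\le s\lambda^2$. Choose a sign $\epsilon_k$ such that
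$$\Big\langle\epsilon_kh_k,\ \sum_{l<k}\epsilon_lh_l\Big\rangle\le0,$$
and answer with the point $\epsilon_ky_k/2\in\mathbb B_X$.

At the end of the round, the choice of signs ensures that $h:=\sum_k\epsilon_kh_k$ satisfies $|h|^2\le\sum_k|h_k|^2\le s^2\lambda^2$. Consider the functional on $X_0$ given by
$$w:=\delta\sum_k\epsilon_kz_{i_k}-\delta\sum_k\frac{h(k)}{|y_k|^2}\,y_k.$$
The first term has dual norm at most $1$. The second has Euclidean norm, and hence dual norm, at most $\sqrt8\,\delta|h|\le\sqrt8$. Thus $\|w\|_*\le4$. For each step $l$ of the round,
$$\langle w,y_l\rangle=\delta\epsilon_l|y_l|^2+\delta\sum_{k>l}\epsilon_k\langle z_{i_k},y_l\rangle-\delta h(l)=\delta\epsilon_l|y_l|^2.$$
So $w$ is at least $\delta/16$ on every answer of the round.

Since $X$ is an $\ell_1$-sum, the functionals from the different rounds combine into one functional of norm at most $4$. Lemma 3.1 gives $a_n(\mathbb B_X)\ge\delta/64$.

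If $r\ge n$, then $s=1$ and $\delta\ge c$. Otherwise $s\le2n/r\le24n^2/N$, so that $s\lambda\le Cn^{3/2}\sqrt{\log2n}/N$. The stated bound follows in both cases. □

**Proof of Theorem 1.2(ii).** For integers $i\ge0$ and $j\ge i+9$, put $N_{ij}:=\lfloor2^j/(j-i)^2\rfloor$. Then $N_{ij}\ge6\cdot2^i$. Let $X_{ij}$ be the space given by Theorem 1.4(ii) for the dimension $N_{ij}$ and the length $2^i$. Let $X$ be the $\ell_2$-sum of these spaces, and let $K$ be the closed convex hull of the balls $b_{2^j}\mathbb B_{X_{ij}}$.

The summands with $2^j\le m$ have total dimension at most
$$\sum_{2^j\le m}2^j\sum_{l\ge9}l^{-2}\le m/4.$$
The projection of $K$ onto the remaining summands lies in $b_m\mathbb B_X$. Hence $g_m(K)\le b_m$. Since $b_m\to0$, this also shows that $K$ is compact.

Fix $n$, and let $2048n\le m\le(2048n)^{3/2}$. Choose $i$ and $j$ with $n\le2^i<2n$ and $2^j\le m<2^{j+1}$. Then $9\le j-i\le C\log2n$, so $N_{ij}\ge c\,m/(\log2n)^2$.

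A method on $X$ yields a method on $X_{ij}$ by restriction of its functionals, and margins are unchanged. Therefore
$$a_n(K)\ge b_m\,a_{2^i}(\mathbb B_{X_{ij}})\ge c\,b_m\min\Big\{1,\frac m{n^{3/2}(\log2n)^{5/2}}\Big\}\ge\frac{c\,m\,b_m}{(2048n)^{3/2}(\log2n)^{5/2}}.$$
Taking the maximum over $m$ completes the proof. □

**Remark 3.3.** Both ingredients of Algorithm (S) are needed to go below $N$ steps. Without certificates the threshold is $g_n(\mathbb B_X)=1$ for all $n<N$.

Now consider a cutting plane method, which proposes one functional $u_t$ at a time and learns a point of $G$ where it is smallest. The classical argument of [13] applies in $X=\ell_1^N$ with $F=\{0\}$. At step $t$, select an unused coordinate $i$ with the largest $|u_t(e_i)|$, and add to $G$ a vector $\pm e_i$ on which $u_t\le0$. Later additions do not lower the minimum of $u_t$. Thus the first $N$ proposals all fail, although the final instance has margin $1$.

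## 4. Strong separation in $L_p([0,1])$

In a Hilbert space the thresholds can be described for each individual class, without logarithms. The upper bound uses the perceptron argument [14].

**Proposition 4.1.** *Every class $K$ in a Hilbert space satisfies*
$$a_{2n}(K)\le\frac{g_n(K)}{\sqrt n}\qquad\text{and}\qquad a_n(K)\ge\frac{g_{2n}(K)}{\sqrt n}.$$

**Proof.** Given $R>g_n(K)$, choose $u_1,\dots,u_n$ so that $\|x\|\le R$ on $K\cap E_n^\perp$. Then use the update
$$u_{t+1}:=x_n+x_{n+1}+\dots+x_t,\qquad n\le t<2n. \tag{9}$$
Each new certificate is orthogonal to the preceding sum. Hence $\|x_n+\dots+x_{2n}\|^2\le(n+1)R^2$, and the average of these certificates has norm at most $R/\sqrt n$.

For the lower bound, answer $u_t$ with a point $x_t\in K\cap E_t^\perp$ that has norm $g_{2n}(K)$ and is orthogonal to $x_1,\dots,x_{t-1}$. Such a point exists because there are fewer than $2n$ linear conditions. Every convex combination of the answers has norm at least $g_{2n}(K)/\sqrt n$, and Lemma 3.1 applies. □

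We shall use the theorem of Kashin [5] in the form due to Garnaev and Gluskin [2].

**(F6)** For $1\le k\le N$, there is a subspace of $\mathbb R^N$ of codimension at most $k$ on which
$$|y|\le C\sqrt{\frac{\log(eN/k)}k}\,\sum_i|y_i|.$$

In particular, the step functions on $4n$ intervals of equal length contain a subspace of dimension $2n$ on which the normalized $L_1$ and $L_2$ norms are equivalent, with an absolute constant. We call it a *Kashin subspace*.

The next result shows that the step function spaces of [8] are easier than the extremal spaces of Section 3 when $1\le p\le2$. At a fixed margin, about $\sqrt N$ steps suffice.

**Proposition 4.2.** *Let $X$ be the space of step functions on $N$ equal subintervals of $[0,1]$, with the $L_p$ norm, $1\le p\le2$. For $n\le N$,*
$$a_{2n}(\mathbb B_X)\le C\sqrt{N\log(eN/n)}\,/\,n.$$
*If $p=1$ and $N\ge4n$, then $a_n(\mathbb B_X)\ge c\min\{1,\sqrt N/n\}$.*

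**Proof.** We have $\|h\|_1\le\|h\|_p\le\|h\|_2$. By (F6), $n$ linear conditions force $\|h\|_2\le C\sqrt{(N/n)\log(eN/n)}$ on $\mathbb B_X$. The update (9), taken with the $L_2$ inner product, gives the upper bound.

For the lower bound, form $r:=\lfloor N/4n\rfloor$ disjoint groups of $4n$ intervals, and choose a Kashin subspace on each. Spend at most $s:=\lceil n/r\rceil$ steps in each subspace, answering with mutually orthogonal functions of $L_1$ norm one. This requires fewer than $2n$ linear conditions at each step.

A convex combination of the answers from one group has $L_1$ norm at least $c/\sqrt s$. The groups have disjoint supports, so the same holds for all convex combinations. Since $s\le C\max\{1,n^2/N\}$, Lemma 3.1 gives the result. □

Finally we consider functions of bounded variation. Let $\mathbb V(h)$ be the essential total variation of $h$ on $[0,1]$, and put
$$K_M:=\{h:\ \mathbb V(h)\le M,\ \|h\|_1\le M\}.$$
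These functions are essentially bounded by $2M$. By Helly's theorem, $K_M$ is a class in $L_p([0,1])$ for $1\le p\le2$.

**Theorem 4.3 (Stopping criterion).** *Let $1\le p\le2$. In $L_p([0,1])$,*
$$c\,Mn^{-3/2}\le a_n(K_M)\le C\,Mn^{-3/2},\qquad n=1,2,\dots$$
*Thus, for $0<\delta\le cM$, the smallest length for which* (1) *can be guaranteed is of order $(M/\delta)^{2/3}$.*

**Proof.** We first recall the usual proof, based on (F6), that $n$ bounded functionals can force $\|h\|_2\le CM/n$ on $K_M$. We may assume that $n\ge5$, and we choose $J$ with $5\cdot2^J\le n<10\cdot2^J$.

The $L_2$-normalized Haar coefficient of $h$ on a dyadic interval $I$ is at most $|I|^{1/2}$ times the essential oscillation of $h$ on $I$. For $h\in K_M$, the vector $y^j\in\mathbb R^{2^j}$ of coefficients at level $j$ therefore satisfies
$$\sum_i|y_i^j|\le2^{-j/2}M. \tag{10}$$

Require the mean of $h$ and all coefficients at the levels $j<J$ to vanish. For $0\le l\le2J$, require $y^{J+l}$ to lie in the subspace given by (F6) with $k=\lfloor2^{J-l/2}\rfloor$. These are at most $5\cdot2^J\le n$ conditions, all given by step functions. Under them, (10) yields
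$$|y^{J+l}|\le CM\,2^{-J}\,2^{-l/4}\sqrt{l+1},\qquad0\le l\le2J.$$
By (10) again, the levels above $3J$ contribute at most $CM2^{-3J/2}$ to $\|h\|_2$. Hence $\|h\|_2\le CM/n$.

Continue for $n$ more steps with the update (9). The certificates are bounded functions, so all the $u_t$ belong to the dual of $L_p$. If no subproblem has a negative value, an average of the certificates has $L_2$ norm, and hence $L_p$ norm, at most $CMn^{-3/2}$. This bounds $a_{2n}(K_M)$. The upper estimate for all lengths follows by monotonicity and the trivial bound $a_1(K_M)\le2M$.

For the lower estimate, let $Y$ be a Kashin subspace of the step functions on $4n$ equal subintervals of $[0,1]$. Every $h\in Y$ satisfies
$$\mathbb V(h)\le8n\|h\|_1\le8n\|h\|_2.$$
We can therefore answer the $n$ steps with mutually orthogonal functions in $Y\cap K_M$ of $L_2$ norm $M/8n$. Their convex combinations lie in $Y$ and have $L_2$ norm at least $M/(8n^{3/2})$. Their $L_1$ norms, and hence their $L_p$ norms, are at least $cMn^{-3/2}$. Lemma 3.1 completes the proof. □

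**Example 4.4.** Let $h$ equal $M/3$ on the first half of $[0,1/n]$, $-M/3$ on the second half, and zero elsewhere. Then $h\in K_M$ and $\|h\|_2=M/(3\sqrt n)$. For every $k\le n$, this function is orthogonal to all step functions on $k$ equal subintervals. Together with [8, Lemma 3.10], this shows that Algorithm (B) of [8] has a threshold of exact order $M/\sqrt n$ on $K_M\subset L_2([0,1])$.

The proof of Theorem 4.3 also recovers the known order $M/n$ of $g_n(K_M)$. The numbers of steps needed to reach a small threshold $\delta$ in $L_2([0,1])$ compare as follows.

| Choice of subspaces | Order of the number of steps |
|---|---|
| Uniform step functions, as in [8] | $(M/\delta)^2$ |
| Best subspaces fixed in advance | $M/\delta$ |
| Best adaptive subspaces | $(M/\delta)^{2/3}$ |

**Remark 4.5.** We have not determined the exact powers of the logarithms in Theorems 1.2 and 1.4. Our lower bounds concern deterministic methods, and we leave open whether randomization changes the exponents.
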